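# A short proof of the time bound for the k most vital edges of a minimum spanning tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a (k+1)-edge-connected weighted graph with n vertices and m edges, we seek k edges whose removal makes the minimum spanning tree as heavy as possible. Bazgan, Toubaline and Vanderpooten showed that O(kmα(m,n) + n^k log α(2(n−1),n)) time suffices. We give a short proof of this bound with a different algorithm. For simple graphs and k ≥ 2, the algorithm takes O(n^k) time, with a constant independent of k. It branches on the first k−2 edges and reads the effect of the last two from a table. It needs only Prim's algorithm and linear scans of a tree. The case k = 1 is classical, and there we rely on the algorithms of Chazelle and Tarjan.

**Key words:** most vital edges, minimum spanning tree, explicit enumeration, dynamic programming.

## 1 Introduction

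A network may survive the failure of a few links and still become much more expensive to keep connected. When this expense is the weight of a minimum spanning tree (MST), finding the worst k failures is the problem k MOST VITAL EDGES MST.

The problem is NP-hard when k is part of the input [7]; see [14] for recent approximation results. For k = 1, algorithms were given by Hsu *et al.* [9] and by Iwano and Katoh [10]. For larger k, exact algorithms appear in [12, 13, 17]. The one of Liang [12] takes O(n^k α((k+1)(n−1),n)) time for fixed k ≥ 2, where α is the inverse Ackermann function. Bazgan, Toubaline and Vanderpooten [2, Theorem 1] obtained, for general k, the bound

$$O\big(km\,\alpha(m,n)+n^k\log\alpha(2(n-1),n)\big). \tag{1}$$

Their proof reduces the graph to the k+1 forests of the sparse certificate of Liang and Shen [13]. It then updates these forests along a search tree and runs Pettie's sensitivity algorithm [15] at every node. Hausbrandt and Ruzika [8] extended this scheme to parametric matroids. Weninger and Fukasawa [19] gave a branch and bound algorithm for matroids that matches the known bound for graphs up to polylogarithmic factors.

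This paper proves (1) by stopping the search one level earlier. A node with one deletion left must be handled in nearly linear time, which is why [2] needs the certificate, its updates and Pettie's algorithm. A node with two deletions left may take O(n²) time. That is enough to read the whole adjacency matrix, compute an MST from scratch, and fill a table from which any two deletions are evaluated in constant time. For simple (k+1)-edge-connected graphs and k ≥ 2, this gives O(n^k) time with none of the three tools. For k = 1 we use the classical argument and claim no simplification.

Several ingredients have earlier sources. Branching on the edges of the current MST is taken from [2]; see also [8, 17]. Lemma 2 is one step of Borůvka's algorithm [3]. Our table is modelled on Karger's quadratic computation of the cuts that cross a spanning tree in two edges [11]. Karger subtracts sums of weights, which cannot be done with minima, so we use prefixes and suffixes of a tree traversal. Describing the pieces of a tree by intervals of a traversal is standard (see, e.g., [6]), and a quadratic method for single deletions goes back to Chin and Houck [5].

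Section 2 contains the notation and the lemmas. Section 3 presents the algorithm, proves the bound and works through an example. Section 4 concludes.

## 2 Basic concepts and preliminary results

Let G = (V,E) be a simple undirected graph with n vertices, m edges and edge weights w. Parallel edges are treated in Remark 2. As in [2], we assume that G is (k+1)-edge-connected, since otherwise k deletions can disconnect it. Adding, subtracting or comparing weights takes unit time, and the factor log α in (1) is read as being at least 1.

Ties between weights are broken by a fixed order on the edges. A connected graph G then has a unique MST T(G), which we view as a set of edges. Prim's algorithm [16] computes it from the adjacency matrix in O(n²) time. The *value* of a set S of edges is w(T(G−S)), and opt_k(G) is the largest value of a set of k edges. In particular, opt_0(G) = w(T(G)).

Write T = T(G). An edge *leaves* a vertex set if exactly one of its ends lies in the set. For e ∈ T, the vertex sets of the two components of T−e are the *sides* of e. There are 2(n−1) sides in all, and the complement of a side is a side.

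We use the *cut rule*: the lightest edge leaving a nonempty proper subset of V belongs to the MST. An edge e ∈ T is the only edge of T leaving its sides, so it is the lightest edge leaving them. It remains so when other edges are deleted. Hence

$$T\setminus S\subseteq T(G-S)\quad\text{whenever } G-S \text{ is connected.} \tag{2}$$

**Lemma 1.** *If k ≥ 1 and G is (k+1)-edge-connected, then* opt_k(G) = max_{e∈T} opt_{k−1}(G−e).

*Proof.* The right-hand side is the largest value of a set of k edges that meets T. Every set S of k edges has value at least w(T), because a spanning tree of G−S is a spanning tree of G. A set that avoids T has value exactly w(T). Ignoring such sets therefore does not change the maximum. □

**Lemma 2.** *Suppose that |S| ≤ 2, that S meets T, and that G−S is connected. Then T(G−S) consists of T∖S and, for each component of T∖S, the lightest edge of G−S leaving that component.*

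*Proof.* All these edges belong to T(G−S), by (2) and the cut rule. They join each component of T∖S to another one. There are at most three components, so they are all joined together. A connected spanning subgraph of the tree T(G−S) is the whole tree. □

For a set F of edges, let low(F) consist of its three lightest edges, or of all its edges if it has fewer than three. Since

$$\mathrm{low}(F\cup F')=\mathrm{low}\big(\mathrm{low}(F)\cup \mathrm{low}(F')\big),$$

we can compute low(F∪F′) from low(F) and low(F′) in constant time. We call this a *merge*.

**Lemma 3.** *Let a set F_v of edges be attached to each vertex v. Given T and all the sets* low(F_v), *we can compute* low(⋃_{v∈X} F_v) *for all sides X in O(n) total time.*

*Proof.* Root T and number the vertices from 1 to n in preorder. Each side is a rooted subtree or the complement of one. A bottom-up pass with n−1 merges handles all the subtrees. A subtree is an interval [a,b] of the numbering, so its complement is [1,a−1] ∪ [b+1,n]. Two scans handle all prefixes and all suffixes, and each complement then takes one more merge. □

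The same numbering lets us test in constant time whether a vertex lies in a given side.

**Lemma 4.** *Let G be 3-edge-connected. After O(n²) preprocessing, given any S with |S| ≤ 2 that meets T, we can find the edges of T(G−S)∖T and the value of S in constant time.*

*Proof.* For all sides X and Y, we tabulate

$$L(X,Y)=\mathrm{low}\big(\text{edges from } X \text{ to } V\setminus(X\cup Y)\big).$$

This takes two rounds of Lemma 3. Let E(X,v) denote the set of edges from X to a vertex v.

1. For each vertex v, apply Lemma 3 with F_u = {uv} if uv ∈ E, and F_u = ∅ otherwise. This gives low(E(X,v)) for all sides X.
2. For each side X, apply Lemma 3 with F_v = E(X,v) if v ∉ X, and F_v = ∅ otherwise. The result for the side V∖Y is L(X,Y).

There are n + 2(n−1) applications, so the time is O(n²).

Now let S be given. By Lemma 2, it suffices to find the lightest edge outside S leaving each component of T∖S. As |S| ≤ 2, this edge is among the three lightest edges of G leaving the component.

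- If S contains exactly one edge of T, let X be one of its sides. Both components are left by the same edges, and the three lightest form L(X,X).
- If S = {e,f} ⊆ T, let X be the side of e not containing the ends of f, and Y the side of f not containing the ends of e. The components are X, Y and V∖(X∪Y). The three lightest edges leaving them lie in L(X,X), in L(Y,Y) and in L(X,Y) ∪ L(Y,X), respectively.

Thus we inspect at most four entries. The value of S is w(T) − w(S∩T) plus the weights of the distinct edges found. □

## 3 An explicit enumeration algorithm for the k most vital edges

### 3.1 Description and analysis of the algorithm

Algorithm 1 returns a set of k edges together with its value. The graph is stored in a single adjacency matrix. An edge is removed from the matrix before a recursive call and restored afterwards. Solutions are passed as linked lists.

**Algorithm 1:** VITAL(G,k), for k ≥ 2

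```
compute T = T(G) by Prim's algorithm
if k = 2 then
    build the table of Lemma 4
    for each e in T do
        obtain T(G − e) by Lemma 4
        for each f in T(G − e) do
            obtain the value of {e, f} by Lemma 4
    return a pair of largest value, with its value
else
    for each e in T do
        (S_e, z_e) ← VITAL(G − e, k − 1)
    return (S_e ∪ {e}, z_e) for an edge e maximizing z_e
```

**Theorem 1.** *Let G be a simple (k+1)-edge-connected weighted graph with n vertices and m edges. If k ≥ 2, Algorithm 1 solves k MOST VITAL EDGES MST in O(n^k) time and O(n²) space, with constants independent of k. If k = 1, the problem can be solved in O(mα(m,n)) time. In particular, the bound (1) holds for every k ≥ 1.*

*Proof.* For k = 2, two applications of Lemma 1 show that one of the pairs examined is optimal, and Lemma 4 evaluates each pair correctly. For k > 2, each graph G−e is k-edge-connected, so correctness follows from Lemma 1 by induction.

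Apart from its recursive calls, every call takes at most cn² time, for an absolute constant c. For k = 2 this holds by Lemma 4, since there are (n−1)² pairs to evaluate. The total time t_k therefore satisfies t_2 ≤ cn² and, by induction for k ≥ 3,

$$t_k\le (n-1)\,t_{k-1}+cn^2\le (n-1)\,cn^{k-1}+cn^{k-1}=cn^k .$$

For the space, we store the matrix and one table at a time. Each of the fewer than k active calls also stores its tree and its best solution so far. Since G is simple, k < n, and the total is O(n²).

For k = 1 we follow [10] and use two published results, each with running time O(mα(m,n)). Chazelle's algorithm [4] computes T. Given T, Tarjan's algorithm [18] computes, for all e ∈ T, the lightest edge r(e) ≠ e joining the two sides of e. By Lemmas 1 and 2, an edge of T maximizing w(r(e)) − w(e) is optimal. □

**Remark 1.** For k ≥ 2 we can, as in [2], solve the problem for all budgets i ≤ k within the same bound. Run Algorithm 1 for i = 2,…,k and use Lemma 4 for i = 1. The total time is O(n² + ⋯ + n^k) = O(n^k).

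**Remark 2.** If G has parallel edges, store for each pair of vertices a sorted list of the k+1 lightest edges joining it. Building these lists by insertion takes O(km + n²) time. Prim's algorithm reads only heads of lists, and only heads are deleted. The table is built after k−2 deletions and needs the first three remaining edges of each list. No other edge is ever read, so the time for k ≥ 2 is O(km + n^k), which is within (1). The case k = 1 is unchanged.

We end this subsection by relating Algorithm 1 to the enumeration in [2], which avoids repeated sets as follows. Each node has a current MST T and a set P ⊆ T of protected edges, empty at the root. If T∖P = {e_1,…,e_p}, the j-th child deletes e_j and protects P ∪ {e_1,…,e_{j−1}}. Our algorithm does not need this pruning, but remains correct with it.

To see this, take an optimal set S and descend from the root, always deleting the first e_j that lies in S. The deleted edges stay inside S and the protected edges stay outside it. If the descent reaches depth k, it has found S. Otherwise it stops at a node whose tree T avoids S. Then S has value w(T) by (2), and every descendant at depth k has at least this value. Such a descendant exists, because |P| ≤ n−2 at every node.

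Maintaining P adds O(n²) time per call. Hence, for simple graphs and k ≥ 2, the search tree of [2] is itself explored in O(n^k) time, with Lemma 4 in place of the forest updates and the sensitivity computations.

### 3.2 An illustrative example

Take k = 2 and the complete graph on {1,2,3,4}, with the weights in Table 1. Its MST is the path T = {(1,2),(2,3),(3,4)}, of weight 6.

| edge | (1,2) | (2,3) | (3,4) | (1,4) | (1,3) | (2,4) |
|---|---|---|---|---|---|---|
| weight | 1 | 2 | 3 | 4 | 6 | 9 |

Table 1: Edge weights

For S = {(1,2),(2,3)}, the sides used in Lemma 4 are X = {1} and Y = {3,4}. The four entries inspected are

- L(X,X) = {(1,2),(1,4),(1,3)},
- L(Y,Y) = {(2,3),(1,4),(1,3)},
- L(X,Y) = {(1,2)} and L(Y,X) = {(2,3),(2,4)}.

The lightest surviving edges leaving X, Y and {2} are (1,4), (1,4) and (2,4). So S has value 6 − 1 − 2 + 4 + 9 = 16.

When a single edge of T is deleted, (1,4) always takes its place. The algorithm therefore examines the pairs in Table 2 and returns S.

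| e \ f | (1,2) | (2,3) | (3,4) | (1,4) |
|---|---|---|---|---|
| (1,2) | – | **16** | 12 | 11 |
| (2,3) | **16** | – | 11 | 10 |
| (3,4) | 12 | 11 | – | 12 |

Table 2: Values of the pairs {e,f}

## 4 Conclusions

For k ≥ 2, the bound of Bazgan, Toubaline and Vanderpooten follows from plain branching and one table, filled by two rounds of the same tree computation. On simple (k+1)-edge-connected graphs, the inverse Ackermann terms disappear.

Another route to removing the factor log α would be to presort the edges and use the linear-time replacement algorithm of Bader and Burkhardt [1] within the scheme of [2]. That route keeps the sparse certificate and relies on a specialised union–find structure. The proof given here needs neither. Our claims concern worst-case bounds only, and we have made no experimental comparison with the branch and bound methods of [2, 19].
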